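# Generalization and Robustness of the Tilted Empirical Risk over Arbitrary Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The tilted empirical risk (TER) with negative tilt discounts large losses, which makes it attractive for heavy-tailed or corrupted data. Aminian et al. (2025) bounded its generalization error for finite hypothesis spaces and sufficiently large samples, assuming that the $(1+\epsilon)$-th moment of the loss is at most $\kappa^{1+\epsilon}$. We remove both restrictions. Over any hypothesis space, the supremum of the tilted generalization error concentrates around $W_n$, the expected *one-sided* generalization gap of the ordinary empirical risk, and the deviation contains no complexity term. With a tilt that does not depend on the hypothesis space, minimizing the TER gives excess risk at most

$$W_n+2\kappa\Big(\frac{\log(1/\delta)+2m}{n}\Big)^{\epsilon/(1+\epsilon)}$$

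with probability $1-\delta$, even if an adversary replaces $m$ of the $n$ samples. No algorithm can lower the coefficient of $W_n$. For $\epsilon=1$ and $m=0$, no algorithm can lower the coefficient 2. We also give a data-driven tilt that requires neither $\epsilon$ nor $\kappa$.

## 1 Introduction

Empirical risk minimization (ERM) can be misled by a single large loss. Li et al. (2021; 2023) proposed tilted empirical risk minimization (TERM), which replaces the average loss by a log-sum-exponential, and observed that negative tilts resist outliers. Aminian et al. (2025) supported this observation with a uniform generalization bound of order $n^{-\epsilon/(1+\epsilon)}$. Their theorem needs a finite hypothesis space and a lower bound on $n$, and they leave the removal of the latter as an open problem.

For general hypothesis spaces, the closest guarantees concern other robust estimators (Minsker, 2018; Oliveira and Resende, 2023). They contain a multiple of the expected *two-sided* supremum of the empirical process. Under heavy tails this quantity can grow polynomially with the number of hypotheses, or be infinite. The one-sided gap $W_n$ is bounded by a power of the logarithm of that number.

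We show that $W_n$ governs the TER, with coefficient one. The reason is that one new sample raises the minimum of a sum of non-negative losses by an amount that obeys the moment bound of a single loss. The tilt can therefore be introduced one sample at a time, at the price paid by a single hypothesis. The results are organized as follows.

- In Section 3, we bound the supremum of the tilted generalization error from above and below, for every hypothesis space, sample size and negative tilt. We also bound the excess risk.
- In Section 4, we allow adversarial corruption and distribution shift. We show that a constant-probability guarantee for approximate ERM on clean data becomes a high-probability guarantee for TERM on corrupted data.
- In Section 5, we choose the tilt from the data.
- In Section 6, we prove minimax lower bounds that match the constants.

## 2 Preliminaries

**Notations:** For $\epsilon\in(0,1]$, put $p=1+\epsilon$ and $q=p/\epsilon$, so that $1/q=\epsilon/(1+\epsilon)$. The tilt is $\gamma<0$, and $\lambda=|\gamma|$. Throughout, $\delta\in(0,1)$. We write $\mathbb{TV}(\mu,\tilde\mu)=\int|\mathrm d\mu-\mathrm d\tilde\mu|$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

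### 2.1 Problem Formulation

The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. with law $\mu$ on $\mathcal Z$, and $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$ is the loss. For measurability only, we take $\mathcal H$ countable. Subsets of $\mathbb R^d$ on which the objectives below are continuous are covered by passing to countable dense subsets. Minimizers named in a statement are assumed to exist, and ties may be broken arbitrarily.

### 2.2 Risk Functions

The population risk, the linear empirical risk and the TER are

$$R(h)=\mathbb E_\mu[\ell(h,Z)],\qquad \widehat R(h,S)=\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad \widehat R_\gamma(h,S)=\frac1\gamma\log\Big(\frac1n\sum_{i=1}^ne^{\gamma\ell(h,Z_i)}\Big).$$

The linear and tilted generalization errors are $\mathrm{gen}=R-\widehat R$ and $\mathrm{gen}_\gamma=R-\widehat R_\gamma$. Jensen's inequality gives $\widehat R_\gamma\le\widehat R$. Let $h^*$ minimize $R$, let $h_\gamma^*(S)$ minimize the TER, and write $\mathfrak E(h)=R(h)-R(h^*)$ for the excess risk. The one-sided gap is

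$$W_n=\mathbb E\Big[\sup_{h\in\mathcal H}\mathrm{gen}(h,S)\Big].$$

A *penalty* is a deterministic function $c:\mathcal H\to\mathbb R$ that is bounded below. It may depend on $\mu$. We compare the two values

$$V(c)=\mathbb E\Big[\inf_h\{\widehat R(h,S)+c(h)\}\Big],\qquad V_\gamma(c,S)=\inf_h\{\widehat R_\gamma(h,S)+c(h)\}.$$

For $c=-R$, they equal $-W_n$ and $-\sup_h\mathrm{gen}_\gamma(h,S)$.

## 3 Generalization Bounds for Unbounded Loss Functions

The moment condition of Aminian et al. (2025) is in force throughout the paper.

**Assumption 3.1.** There is $\kappa>0$ such that $\mathbb E_\mu[\ell(h,Z)^p]\le\kappa^p$ for every $h\in\mathcal H$.

For finite $\mathcal H$, put $B(\delta)=\log(2\,\mathrm{card}(\mathcal H)/\delta)$. Their Theorem 3.5 states that, for $n$ above a threshold involving a parameter $\zeta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_h|\mathrm{gen}_\gamma(h,S)|\le\frac{2e^{\lambda\kappa}}{(1-\zeta)\lambda}\sqrt{\frac{2^\epsilon(\lambda\kappa)^pB(\delta)}n}+\frac{4e^{\lambda\kappa}B(\delta)}{3n\lambda(1-\zeta)}+\lambda^\epsilon\kappa^p.\tag{1}$$

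Appendix B contains the proofs for this section.

### 3.1 Uniform Bounds

Define

$$\omega(\delta)=(\lambda\kappa)^p+\frac{\log(1/\delta)}n,\qquad \Psi(t)=\frac{(1+\lambda\kappa)(e^t-1)}{\lambda}.$$

Neither quantity involves the size of $\mathcal H$. We first bound the two deviations of the tilted optimal value.

**Proposition 3.2.** For every penalty $c$, with probability at least $1-\delta$,
$$V_\gamma(c,S)\ge V(c)-\omega(\delta)/\lambda .$$

**Proposition 3.3.** For every penalty $c$, with probability at least $1-\delta$,
$$V_\gamma(c,S)\le V(c)+\Psi(\omega(\delta)).$$

Taking $c=-R$ gives the main theorem.

**Theorem 3.4.** For every hypothesis space, every $n\ge1$ and every $\gamma<0$, each of the following holds with probability at least $1-\delta$:

$$\sup_{h}\mathrm{gen}_\gamma(h,S)\le W_n+\lambda^\epsilon\kappa^p+\frac{\log(1/\delta)}{n\lambda},\qquad\quad \sup_{h}\mathrm{gen}_\gamma(h,S)\ge W_n-\Psi(\omega(\delta)).$$

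**Remark 3.5 (Convergence rate).** Suppose $s=\log(2/\delta)/n\le1$, and take $\lambda=s^{1/p}/\kappa$. Then $\omega(\delta/2)=2s$ and $\Psi(2s)\le2(e^2-1)s/\lambda$. Hence, with probability at least $1-\delta$,

$$\Big|\sup_h\mathrm{gen}_\gamma(h,S)-W_n\Big|\le13\,\kappa\Big(\frac{\log(2/\delta)}n\Big)^{\epsilon/(1+\epsilon)}.$$

Thus $W_n$ is the correct complexity term for each individual pair $(\mathcal H,\mu)$.

For finite spaces we also control the absolute value, with no condition on $n$.

**Corollary 3.6.** If $\mathcal H$ is finite, then with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy

$$-\Psi\Big(\frac{B(\delta)}n\Big)\le\mathrm{gen}_\gamma(h,S)\le\lambda^\epsilon\kappa^p+\frac{B(\delta)}{n\lambda}.$$

**Comparison with (1):** The threshold for (1) is printed with $\log(2/\delta)$, but the union bound in its proof requires $B(\delta)$ there. It then implies $B(\delta)\le3n/8$. Since $e^t-1\le4t/3$ on $[0,3/8]$, both sides of Corollary 3.6 are strictly smaller in magnitude than (1).

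Outside that range, exponential growth of the left side is unavoidable. Take $M$ hypotheses with independent losses, each equal to $\kappa M^{1/(pn)}$ with probability $M^{-1/n}$ and zero otherwise. With probability at least $1-1/e$, some hypothesis has no zero training loss, and its TER is $\kappa M^{1/(pn)}$.

Any bound on $W_n$ can be inserted in Theorem 3.4, for instance twice the Rademacher complexity of the loss class. The next bounds are often much smaller. Put

$$a_\epsilon=\sup_{y>0}\frac{e^{-y}-1+y}{y^p},\qquad K_\epsilon=q\,(\epsilon a_\epsilon)^{1/p}.$$

Integrating $1-e^{-y}\le y^\epsilon$ gives $a_\epsilon\le1/p$. Therefore $K_\epsilon\le q^{1/q}<1.45$. Also $K_1=\sqrt2$.

**Proposition 3.7.**

(a) Suppose every $\ell(h,\cdot)$ is a convex combination of $M$ fixed non-negative functions of $L^p(\mu)$-norm at most $\kappa$. This includes the case $\mathrm{card}(\mathcal H)=M$. Then $W_n\le K_\epsilon\kappa(\log M/n)^{1/q}$.

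(b) Suppose $\mathcal H\subset\mathbb R^d$ and $\ell(h,(x,y))=(\langle h,x\rangle-y)^2$. Then $W_n\le6\kappa((d+1)/n)^{1/q}$.

### 3.2 Excess Risk

The usual route to the excess risk is the inequality $\mathfrak E(h_\gamma^*(S))\le2\sup_h|\mathrm{gen}_\gamma(h,S)|$. Over general spaces it can be vacuous.

**Example 3.8.** Let $\mu$ be uniform on $\{1,\dots,M\}$ with $M=n^4$, and let $\ell(w,z)=\kappa M^{1/p}w_z$ for $w$ in the probability simplex. If $w$ is the vector of sample frequencies, every training loss is at least $\kappa n$. Consequently $\sup_w|\mathrm{gen}_\gamma(w,S)|\ge\kappa(n-1)$ for every tilt.

The same failure affects any risk estimate lying between the smallest and largest training loss, including the mean, the trimmed mean and the median of means. It persists in any larger convex hull. In contrast, $W_n=O(\kappa(\log n/n)^{1/q})$ for all hulls of polynomially many functions.

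The absolute value therefore cannot be added to Theorem 3.4. The excess risk nevertheless obeys the same upper bound.

**Theorem 3.9.** For every hypothesis space, every $n\ge1$ and every $\gamma<0$, with probability at least $1-\delta$,

$$\mathfrak E(h^*_\gamma(S))\le W_n+\lambda^\epsilon\kappa^p+\frac{\log(1/\delta)}{n\lambda}.$$

In particular, the choice $\lambda=\kappa^{-1}(\log(1/\delta)/n)^{1/p}$ gives

$$\mathfrak E(h^*_\gamma(S))\le W_n+2\kappa\Big(\frac{\log(1/\delta)}n\Big)^{\epsilon/(1+\epsilon)}.\tag{2}$$

## 4 Robustness of TER

An *$m$-corruption* of $S$ is any sample $\hat S$ that differs from $S$ in at most $m$ positions. It may be chosen after inspecting $S$. Put $\eta=m/n$. The quantities $V(c)$ and $W_n$ still refer to clean data. Proofs are in Appendix C.

**Theorem 4.1.** Fix a penalty $c$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $m$-corruptions $\hat S$:

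(a) $V_\gamma(c,\hat S)\ge V(c)-(\omega(\delta)+\eta)/\lambda$;

(b) $V_\gamma(c,\hat S)\le V(c)+\Psi\Big(\dfrac{\omega(\delta)+(1+\lambda\kappa)\eta}{1-\eta}\Big)$, provided $m<n$;

(c) $\mathfrak E(h_\gamma^*(\hat S))\le W_n+(\omega(\delta)+2\eta)/\lambda$.

With $u=(\log(1/\delta)+2m)/n$ and $\lambda=u^{1/p}/\kappa$, part (c) becomes $W_n+2\kappa u^{1/q}$. For linear regression with the square loss, Proposition 3.7 then gives excess risk

$$O\bigg(\kappa\Big(\frac{d+\log(1/\delta)+m}{n}\Big)^{\epsilon/(1+\epsilon)}\bigg),$$

with no logarithmic factor in $n$ or $1/\eta$.

**Corollary 4.2.** If $\hat S$ is i.i.d. from an arbitrary law $\tilde\mu$, then with probability at least $1-2\delta$,

$$\mathfrak E(h_\gamma^*(\hat S))\le W_n+\lambda^\epsilon\kappa^p+\frac{3\log(1/\delta)}{n\lambda}+\frac{2\,\mathbb{TV}(\mu,\tilde\mu)}\lambda.$$

Theorem 4.3 of Aminian et al. (2025) needs a moment bound $\kappa_s$ under $\tilde\mu$ and grows exponentially in $\lambda\kappa_s$. Here no such bound is needed.

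**Comparison with ERM:** Some guarantees for ERM are localized, or concern parameter error, and are not expressed through $W_n$. These also transfer, provided they tolerate a small optimization error.

**Theorem 4.3.** Let $u=(\log(2/\delta)+m)/n$, $\lambda=u^{1/p}/\kappa$ and $\Delta>8\kappa u^{1/q}$. Let $\mathcal G\subset\mathcal H$ be a deterministic set such that

$$\mathbb P\Big(\text{every }h\text{ with }\widehat R(h,S)\le\inf_{h'}\widehat R(h',S)+\Delta\text{ lies in }\mathcal G\Big)\ge\frac12.$$

Then, with probability at least $1-\delta$, we have $h_\gamma^*(\hat S)\in\mathcal G$ for every $m$-corruption $\hat S$.

Confidence boosting by sample splitting (e.g., Hsu and Sabato, 2016) runs the base learner on about $n/\log(1/\delta)$ points. Theorem 4.3 uses the ERM guarantee at the full sample size.

## 5 Data-driven Choice of Tilt

The tilts above depend on $\epsilon$ and $\kappa$. To avoid this, put $u=(\log(3/\delta)+m)/n$ and let each hypothesis select its own tilt through

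$$J(h,\hat S)=\sup_{\gamma<0}\Big\{\widehat R_\gamma(h,\hat S)-\frac{5u}{|\gamma|}\Big\}.$$

This is the lower-tail form of the entropic value-at-risk (Ahmadi-Javid, 2012). Let $h_{\rm data}(\hat S)$ minimize $J$. The rule uses only the training losses, $m$ and $\delta$.

**Theorem 5.1.** Suppose $u\le1/6$, and let $(\epsilon,\kappa)$ be any pair satisfying Assumption 3.1. With probability at least $1-\delta$, every $m$-corruption satisfies

$$\mathfrak E(h_{\rm data}(\hat S))\le W_n+9\kappa u^{1/q}.$$

The proof is in Appendix D.

## 6 Optimality of the Constants

In this section an algorithm is any possibly randomized map from samples to $\mathcal H$. It may know all parameters of the problem, but not $\mu$. Define

$$C_\epsilon=(1+\epsilon)(1-\epsilon)^{(1-\epsilon)/(1+\epsilon)},\qquad C_1=2.$$

Proofs are in Appendix E.

**Theorem 6.1.** Fix $\epsilon$ and $\kappa$. In each case below there is a hypothesis space with a loss such that every algorithm suffers the stated excess risk under some law satisfying Assumption 3.1.

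(a) Let $K<K_\epsilon$, $M\to\infty$ and $\log M=o(n)$. With $M$ hypotheses, the excess risk exceeds $K\kappa(\log M/n)^{1/q}$ with probability $1-o(1)$.

(b) Let $C<C_\epsilon$, $\delta\to0$ and $\log(1/\delta)=o(n)$. With two hypotheses, the excess risk eventually exceeds $C\kappa(\log(1/\delta)/n)^{1/q}$ with probability greater than $\delta$.

(c) Let $1\le m\le n$. With two hypotheses and a suitable $m$-corruption, the excess risk is at least $\kappa(m/(2n))^{1/q}$ with probability at least $1/4$.

Suppose some algorithm always achieves excess risk $\alpha W_n+\beta\kappa(\log(1/\delta)/n)^{1/q}$ with probability $1-\delta$. By Proposition 3.7, part (a) forces $\alpha\ge1$ whatever $\beta$ is, and part (b) forces $\beta\ge C_\epsilon$ whatever $\alpha$ is. So the first constant in (2) is always optimal, and both are optimal for $\epsilon=1$.

Moreover, in the regime of (a), with $\delta\le1/2$ and $\log(1/\delta)=o(\log M)$, the minimax excess risk is $(K_\epsilon+o(1))\kappa(\log M/n)^{1/q}$, and TERM attains it.

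For $\epsilon<1$, the constant $C_\epsilon$ is reached by averaging over tilts. If $\Gamma$ is exponential with mean $\lambda$, then $\mathbb E[(1-e^{-\Gamma x})/\Gamma]=\lambda^{-1}\log(1+\lambda x)$. This is the logarithmic smoothing of Sakhi et al. (2024).

**Proposition 6.2.** Let $s=\log(1/\delta)/n$ and $\lambda=qs^{1/p}/(C_\epsilon\kappa)$. With probability at least $1-\delta$, every minimizer $h$ of $\sum_i\log(1+\lambda\ell(h,Z_i))$ satisfies $\mathfrak E(h)\le W_n+C_\epsilon\kappa s^{1/q}$.

## 7 Related Works

**Tilted empirical risk:** The closest work is Aminian et al. (2025), whose setting we adopt. Behnamnia et al. (2025) analyze the same operator for off-policy learning over finite policy sets. Both obtain uniform bounds from a union bound. Designing a transformation of the loss around an exponential moment goes back to Catoni (2012). For a single mean, van Parys and Zwart (2026) construct optimal estimators by convex analysis.

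**Robust learning over general spaces:** Brownlees et al. (2015) analyze Catoni's estimator by chaining. The bounds of Minsker (2018) and Oliveira and Resende (2023) involve a constant multiple of $\mathbb E\sup_h|\mathrm{gen}(h,S)|$ or its Rademacher counterpart. The latter work has the optimal orders in confidence and contamination. Høgsgaard and Paudice (2025) treat the median of means through discretization. Mulumudi et al. (2026) obtain rates of order $(d\log n/n)^{1/q}$ for conditional value-at-risk under pseudo-dimension $d$.

Uniform mean estimation results allow signed functions and centered moments, which ours do not. Under Assumption 3.1, Theorem 4.1(c) replaces their two-sided complexity by $W_n$, with coefficient one. Example 3.8 shows that this can turn a diverging excess-risk bound into a vanishing one.

**One-sided bounds for the linear empirical risk:** Averages of non-negative variables are known to have light lower tails. See Cortes et al. (2019) for VC classes, and Yaskov (2014) and Oliveira (2016) for quadratic forms. Proposition 3.7 is a standard variational calculation, and its part (b) uses Oliveira's smoothing idea.

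For $\epsilon=1$, upper-tail concentration of $\sup_h\mathrm{gen}$ follows from Boucheron et al. (2003). Eshima et al. (2026) study one-sided McDiarmid-type inequalities under heavy tails. We claim no novelty for the untilted case. Since $\mathrm{gen}_\gamma\ge\mathrm{gen}$, an upper bound in that case does not by itself bound the tilted error.

**Proof techniques:** Comparing a minimum with its leave-one-out version is familiar from stability analyses of ERM (Mukherjee et al., 2006). Our hybrid objective adapts Lindeberg's replacement method, and averaging it over future samples resembles the relaxations of Rakhlin et al. (2012). The lower bounds combine two-valued heavy-tailed laws, as in Devroye et al. (2016), with classical change-of-measure arguments.

## 8 Conclusion

Under a moment bound on a non-negative loss, the optimal value of the TER stays close to the expected optimal value of the linear empirical risk, however large the hypothesis space is. TERM therefore adds exponential confidence and robustness to ERM without enlarging the complexity term.

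## 9 Future Works

**Remaining constants:** We have not determined the best confidence constant of a single tilt for $\epsilon<1$, or the best constant in the corruption term.

**Signed losses:** Non-negativity is essential to our proofs. A version with centered moments would need another argument.

**Computation:** Our results concern global minimizers, and the TER with negative tilt is generally non-convex.

# Appendix

## A Technical Tools

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is non-decreasing and 1-Lipschitz, $f(0)=0$, and

$$A(f):=\sup_{y>0}\frac{e^{-f(y)}-1+y}{y^p}<\infty.$$

We use $f_0(y)=1-e^{-y}$ and $f_1(y)=\log(1+y)$.

**Lemma A.1.**

(i) We have $f_0\le f_1$, $A(f_0)\le1$ and $A(f_1)=\epsilon^\epsilon(1-\epsilon)^{1-\epsilon}$, with $0^0=1$.

(ii) If $y_1,\dots,y_k\ge0$ and $t=-\log(\frac1k\sum_ie^{-y_i})$, then
$$\frac1k\sum_if_0(y_i)\le t,\qquad \log(1+t)\le\frac1k\sum_i\log(1+y_i).$$

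(iii) For $A,s>0$, the minimum over $\lambda>0$ of $A\lambda^\epsilon\kappa^p+s/\lambda$ is $q(\epsilon A)^{1/p}\kappa s^{1/q}$. It is attained at $\lambda=\kappa^{-1}(s/(\epsilon A))^{1/p}$.

*Proof.* (i) The first claim follows from $e^{-y}\le1/(1+y)$. The derivative of $e^{-f_0(y)}-1+y$ is
$$1-e^{-y-f_0(y)}\le1-e^{-2y}\le(2y)^\epsilon.$$
Hence $A(f_0)\le2^\epsilon/(1+\epsilon)\le1$. Next, $A(f_1)=\sup_y y^{1-\epsilon}/(1+y)$. This supremum is attained at $y=(1-\epsilon)/\epsilon$ if $\epsilon<1$, and approached as $y\downarrow0$ if $\epsilon=1$.

(ii) The first inequality reads $1-e^{-t}\le t$. For the second, the function $w\mapsto\log(1-\log w)$ has derivative $-1/(w(1-\log w))$, which increases on $(0,1]$. It is therefore convex, and Jensen's inequality applies to $w_i=e^{-y_i}$.

(iii) Differentiate in $\lambda$. ∎

**Lemma A.2 (One sample).** Let $a:\mathcal H\to\mathbb R$ be bounded below, and put
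$$D_a(z)=\inf_h\{a(h)+\lambda\ell(h,z)\}-\inf a.$$
Then $D_a\ge0$ and $\|D_a\|_{L^p(\mu)}\le\lambda\kappa$. For admissible $f$,
$$\inf_h\{a(h)+f(\lambda\ell(h,z))\}\ge\inf a+f(D_a(z)).$$

*Proof.* Subtract a constant so that $\inf a=0$. For every $h$ we have $0\le D_a\le a(h)+\lambda\ell(h,\cdot)$. It follows that $\|D_a\|_p\le a(h)+\lambda\kappa$, and that
$$f(D_a(z))\le f\big(a(h)+\lambda\ell(h,z)\big)\le a(h)+f(\lambda\ell(h,z)).$$
Take the infimum over $h$ in both inequalities. ∎

**Lemma A.3 (Replacement).** Let $f$ be admissible, let $c$ be a penalty, and let $g\ge0$ be $\mu$-integrable. Put
$$F=\inf_h\Big\{n\lambda c(h)+\sum_{i=1}^nf(\lambda\ell(h,Z_i))\Big\}.$$
Then
$$\mathbb E\Big[e^{n\lambda V(c)-F}\prod_{i=1}^n(1+g(Z_i))\Big]\le\exp\big(nA(f)(\lambda\kappa)^p+n\,\mathbb E_\mu g\big).$$

*Proof.* For $0\le k\le n$, transform only the first $k$ losses:
$$F_k=\inf_h\Big\{n\lambda c(h)+\sum_{i\le k}f(\lambda\ell(h,Z_i))+\sum_{i>k}\lambda\ell(h,Z_i)\Big\},\qquad M_k=\mathbb E[F_k\mid Z_1,\dots,Z_k].$$
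Each $F_k$ is bounded below and is at most the objective of a fixed hypothesis, so it is integrable. Moreover, $M_0=n\lambda V(c)$ and $M_n=F$.

Fix $k\ge1$, and write $\mathbb E'$ for expectation conditional on $Z_1,\dots,Z_{k-1}$. Let
$$a(h)=n\lambda c(h)+\sum_{i<k}f(\lambda\ell(h,Z_i))+\sum_{i>k}\lambda\ell(h,Z_i),\qquad D=D_a(Z_k).$$
The random function $a$ does not involve $Z_k$. Applying Lemma A.2 with all other samples fixed gives
$$F_{k-1}=\inf a+D,\qquad F_k\ge\inf a+f(D),\qquad \mathbb E'D^p\le(\lambda\kappa)^p.$$
Since $\mathbb E'[\inf a\mid Z_k]=\mathbb E'[\inf a]$, we obtain
$$M_{k-1}-M_k\le\mathbb E'D-\mathbb E'[f(D)\mid Z_k].$$
Now use, in order, conditional Jensen, $e^{-f}\le1$, the definition of $A(f)$, and $1+x\le e^x$:

$$\begin{aligned}
\mathbb E'\big[e^{M_{k-1}-M_k}(1+g(Z_k))\big]
&\le e^{\mathbb E'D}\,\mathbb E'\big[e^{-f(D)}(1+g(Z_k))\big]\\
&\le e^{\mathbb E'D}\big(\mathbb E'e^{-f(D)}+\mathbb E_\mu g\big)\\
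&\le e^{\mathbb E'D}\big(1-\mathbb E'D+A(f)(\lambda\kappa)^p+\mathbb E_\mu g\big)\\
&\le\exp\big(A(f)(\lambda\kappa)^p+\mathbb E_\mu g\big).
\end{aligned}$$

The $k$-th factor $e^{M_{k-1}-M_k}(1+g(Z_k))$ depends only on $Z_1,\dots,Z_k$. Integrating these factors successively for $k=n,\dots,1$ proves the lemma. ∎

**Lemma A.4 (Upper tail).** Let $a_0:\mathcal H\to\mathbb R$ be bounded below, and let $g_h$ be measurable with $0\le g_h\le\log(1+\lambda\ell(h,\cdot))$. Put $G=\inf_h\{a_0(h)+\sum_ig_h(Z_i)\}$. Then $G\le\mathbb EG+n\omega(\delta)$ with probability at least $1-\delta$.

*Proof.* Let $N_k=\mathbb E[G\mid Z_1,\dots,Z_k]$. Fix $k$, keep the notation $\mathbb E'$, and put
$$a(h)=a_0(h)+\sum_{i\ne k}g_h(Z_i),\qquad D=G-\inf a\ge0,\qquad Y=e^D-1.$$
Fix all samples except $Z_k$. For any $h$, writing $t=a(h)-\inf a$, we have
$$0\le Y\le(e^t-1)+e^t\lambda\ell(h,Z_k).$$
Take $L^p$-norms in $Z_k$ and choose $h$ with $t$ arbitrarily close to zero. This gives $\mathbb E'Y^p\le(\lambda\kappa)^p$.

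Since $N_k-N_{k-1}=\mathbb E'[D\mid Z_k]-\mathbb E'D$, Jensen's inequality yields
$$\mathbb E'e^{N_k-N_{k-1}}\le e^{-\mathbb E'D}(1+\mathbb E'Y)\le\exp\mathbb E'[Y-\log(1+Y)]\le e^{(\lambda\kappa)^p}.$$
The last step uses $y-\log(1+y)=\int_0^y\frac{v}{1+v}\,\mathrm dv\le y^p$. Hence $\mathbb Ee^{G-\mathbb EG}\le e^{n(\lambda\kappa)^p}$, and Markov's inequality finishes the proof. ∎

## B Proofs and Details of Section 3

Write
$$T(h,S)=\frac1{n\lambda}\sum_if_0(\lambda\ell(h,Z_i))=\frac{1-e^{-\lambda\widehat R_\gamma(h,S)}}{\lambda}.$$
Then $T\le\widehat R_\gamma$, and $T$ has the same minimizers as the TER.

**Proof of Proposition 3.2.** Apply Lemma A.3 with $f=f_0$ and $g=0$. By Markov's inequality, with probability at least $1-\delta$,
$$\inf_h\{T(h,S)+c(h)\}\ge V(c)-\omega(\delta)/\lambda.\tag{3}$$
The claim follows from $T\le\widehat R_\gamma$. ∎

**Proof of Proposition 3.3.** Subtract a constant so that $\inf c=0$. Then $0\le V(c)\le\inf_h\{R(h)+c(h)\}\le\kappa$. Put
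$$G=\inf_h\sum_i\log\big(1+\lambda c(h)+\lambda\ell(h,Z_i)\big).$$
Lemma A.4 applies with
$$a_0(h)=n\log(1+\lambda c(h)),\qquad g_h=\log\Big(1+\frac{\lambda\ell(h,\cdot)}{1+\lambda c(h)}\Big).$$
Jensen's inequality, first for the sample average and then for the expectation, gives $\mathbb EG\le n\log(1+\lambda V(c))$. Thus, with probability at least $1-\delta$,
$$G/n\le\log(1+\lambda V(c))+\omega(\delta).\tag{4}$$
Lemma A.1(ii), with $y_i=\lambda c(h)+\lambda\ell(h,Z_i)$, shows that $\log(1+\lambda V_\gamma(c,S))\le G/n$. On the event (4), therefore,
$$\lambda\big(V_\gamma(c,S)-V(c)\big)\le(1+\lambda V(c))(e^{\omega(\delta)}-1)\le\lambda\Psi(\omega(\delta)).\qquad∎$$

**Proof of Theorem 3.4.** The function $c=-R$ is bounded below by $-\kappa$, so it is a penalty. Apply the two propositions. ∎

**Proof of Corollary 3.6.** A single hypothesis has $W_n=0$. By Theorem 3.4, the upper bound fails for a given $h$ with probability at most $e^{-B(\delta)}$.

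Lemma A.1(ii) and independence give
$$\mathbb E\big(1+\lambda\widehat R_\gamma(h,S)\big)^n\le(1+\lambda R(h))^n.$$
By Markov's inequality and $R(h)\le\kappa$, the lower bound also fails with probability at most $e^{-B(\delta)}$. Sum over $h$. ∎

**Proof of Proposition 3.7.** If $X\ge0$ and $\|X\|_p\le\kappa'$, then for $\theta>0$,
$$\mathbb Ee^{\theta(\mathbb EX-X)}\le e^{\theta\mathbb EX}\big(1-\theta\mathbb EX+a_\epsilon(\theta\kappa')^p\big)\le e^{a_\epsilon(\theta\kappa')^p}.$$
Let $\pi$ be a prior on a family of losses with this moment bound. Apply the Donsker–Varadhan inequality $\mathbb E_\rho\varphi\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^\varphi$ to $\varphi=n\theta\,\mathrm{gen}$. Jensen's inequality and Lemma A.1(iii) give, for $L\ge0$,
$$\mathbb E\sup_{\rho:\,\mathrm{KL}(\rho\|\pi)\le L}\mathbb E_\rho[\mathrm{gen}]\le\inf_{\theta>0}\Big\{a_\epsilon\theta^\epsilon(\kappa')^p+\frac L{n\theta}\Big\}=K_\epsilon\kappa'\Big(\frac Ln\Big)^{1/q}.\tag{5}$$

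For (a), take $\pi$ uniform on the $M$ functions and $L=\log M$.

For (b), consider the space of linear forms in $z=(x,y)$ that belong to $L^{2p}(\mu)$, modulo those that vanish almost surely. The latter have a finite basis, so almost surely they all vanish on the sample. The quotient has dimension $k\le d+1$, and the case $k=0$ is trivial. The set $\mathcal K=\{v:\|v\|_{2p}^2\le\kappa\}$ is a symmetric convex body, and each loss has the form $v^2$ with $v\in\mathcal K$.

Let $U$ be uniform on $\mathcal K$. By symmetry, $\mathbb E_U(v+U)^2=v^2+\mathbb E_UU^2$. The last function does not depend on $v$, and its generalization error has mean zero. Adding it to every loss therefore leaves $W_n$ unchanged. The law of $v+U$ has KL divergence $k\log2$ from the uniform law on $2\mathcal K$. Apply (5) with $\kappa'=4\kappa$, and use $4K_\epsilon<6$. ∎

Theorem 3.9 is the case $f=f_0$, $\xi=0$ of the next statement.

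**Proposition B.1.** Let $f\le f_1$ be admissible. With probability at least $1-\delta$, for all $\xi\ge0$ and all $h$ such that
$$\sum_if(\lambda\ell(h,Z_i))\le\sum_if(\lambda\ell(h^*,Z_i))+\xi,$$
we have
$$\mathfrak E(h)\le W_n+A(f)\lambda^\epsilon\kappa^p+\frac{\log(1/\delta)+\xi}{n\lambda}.$$

*Proof.* Use Lemma A.3 with $c=-R$ and $g=\lambda\ell(h^*,\cdot)$. With probability at least $1-\delta$,
$$-n\lambda W_n-F+\sum_i\log(1+g(Z_i))\le nA(f)(\lambda\kappa)^p+n\lambda R(h^*)+\log(1/\delta).$$
For $h$ as in the statement, the definition of $F$ and the inequality $f\le f_1$ give
$$F\le-n\lambda R(h)+\sum_i\log(1+g(Z_i))+\xi.$$
Add the two inequalities and divide by $n\lambda$. ∎

## C Proofs and Details of Section 4

Since $0\le f_0\le1$, every $m$-corruption satisfies
$$|T(h,\hat S)-T(h,S)|\le\eta/\lambda\quad\text{for all }h.\tag{6}$$

**Proof of Theorem 4.1.** Part (a) follows from (3), (6) and $T\le\widehat R_\gamma$. By (6), $h_\gamma^*(\hat S)$ satisfies the condition of Proposition B.1 with $f=f_0$ and $\xi=2m$. This proves (c).

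For (b), normalize $\inf c=0$, and let $I$ be a set of $n-m$ unchanged positions. Fix $h$, and put
$$y_i=\lambda c(h)+\lambda\ell(h,Z_i),\qquad t=-\log\Big(\frac1{n-m}\sum_{i\in I}e^{-y_i}\Big)\ge0.$$
Dropping the terms outside $I$ from the sum of exponentials gives
$$1+\lambda\big(\widehat R_\gamma(h,\hat S)+c(h)\big)\le1+t+\log\frac1{1-\eta}\le(1+t)e^{\eta/(1-\eta)}.$$
By Lemma A.1(ii) and $y_i\ge0$, we have $\log(1+t)\le\frac1{n-m}\sum_{i=1}^n\log(1+y_i)$. Take the infimum over $h$. On the event (4),
$$\log(1+\lambda V_\gamma(c,\hat S))\le\frac{G/n+\eta}{1-\eta}\le\log(1+\lambda V(c))+\frac{\omega(\delta)+(1+\lambda\kappa)\eta}{1-\eta},$$
where we used $\log(1+\lambda V(c))\le\lambda\kappa$. Exponentiate as in the proof of Proposition 3.3. ∎

**Proof of Corollary 4.2.** Couple $\hat S$ with a clean sample, independently across positions, so that each pair differs with probability $\mathbb{TV}(\mu,\tilde\mu)/2$. The number $N$ of differences satisfies $\mathbb Ee^N\le e^{n\mathbb{TV}(\mu,\tilde\mu)}$. Thus, with probability at least $1-\delta$,
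$$N\le m:=\lfloor n\mathbb{TV}(\mu,\tilde\mu)+\log(1/\delta)\rfloor.$$
Apply Theorem 4.1(c). ∎

**Proof of Theorem 4.3.** We may assume that $\mathcal B=\mathcal H\setminus\mathcal G$ is non-empty. Put $V_{\mathcal B}=\mathbb E\inf_{\mathcal B}\widehat R$ and $V_{\mathcal H}=\mathbb E\inf_{\mathcal H}\widehat R$. The difference $\inf_{\mathcal B}\widehat R-\inf_{\mathcal H}\widehat R$ is non-negative, and it is at least $\Delta$ with probability at least $1/2$. Hence
$$V_{\mathcal B}-V_{\mathcal H}\ge\Delta/2>4\kappa u^{1/q}.$$

Apply (3) to $\mathcal B$ with $c=0$. Apply Lemma A.4 to $\mathcal H$ with $a_0=0$ and $g_h=f_0(\lambda\ell(h,\cdot))$, noting that $\mathbb EG\le n\lambda V_{\mathcal H}$. Use failure probability $\delta/2$ in both. Since $(\omega(\delta/2)+\eta)/\lambda=2\kappa u^{1/q}$, inequality (6) gives, with probability at least $1-\delta$,
$$\inf_{\mathcal B}T(\cdot,\hat S)\ge V_{\mathcal B}-2\kappa u^{1/q}>V_{\mathcal H}+2\kappa u^{1/q}\ge\inf_{\mathcal H}T(\cdot,\hat S).$$
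So no minimizer lies in $\mathcal B$. ∎

## D Proofs and Details of Section 5

**Proof of Theorem 5.1.** Put $\tau=\kappa u^{-1/p}$, so that $\tau u=\kappa u^{1/q}$. Apply Theorem 4.1(a) with $c=-R$ and $\lambda=1/\tau$. With probability at least $1-\delta/3$, for all $h$ and $\hat S$,
$$J(h,\hat S)\ge\widehat R_{-1/\tau}(h,\hat S)-5\tau u\ge R(h)-W_n-7\tau u.\tag{7}$$

Next let $X=\ell(h^*,Z)/\tau$, so that $\mathbb EX^p\le u$. Since $\mathbb P(X>1)\le u$ and $e^y\le1+y+y^2$ on $[0,1]$,
$$\mathbb Ee^{\mathbf 1\{X>1\}}\le e^{2u},\qquad \mathbb Ee^{\min(X,1)}\le e^{\mathbb EX+u}.$$
Write $\ell_i$ for the losses of $h^*$ on $\hat S$. Apply Markov's inequality to the two clean sums, and note that corruption changes each by at most $m$. With probability at least $1-2\delta/3$,
$$\beta:=\frac1n\sum_i\mathbf 1\{\ell_i>\tau\}\le3u\le\frac12,\qquad \frac1n\sum_i\min(\ell_i,\tau)\le R(h^*)+2\tau u.$$

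For any $\gamma<0$, the indices with $\ell_i>\tau$ contribute the smallest terms of $\sum_ie^{\gamma\min(\ell_i,\tau)}$. Therefore
$$\sum_ie^{\gamma\ell_i}\ge(1-\beta)\sum_ie^{\gamma\min(\ell_i,\tau)}.$$
Using Jensen's inequality and $-\log(1-\beta)\le(2\log2)\beta\le5u$, we get
$$\widehat R_\gamma(h^*,\hat S)\le R(h^*)+2\tau u+\frac{5u}{|\gamma|}\quad\text{for all }\gamma<0.$$
Thus $J(h^*,\hat S)\le R(h^*)+2\tau u$. Combine this with (7) at $h=h_{\rm data}(\hat S)$. ∎

## E Proofs and Details of Section 6

**Proof of Theorem 6.1.** Take $\mathcal H=\{1,\dots,M\}$ and $\mathcal Z=\{0,1\}^M$. For $0\le b<a<1$, let $\ell(h,z)=\kappa a^{-1/p}z_h$. Under $\mu_j$, the coordinates are independent Bernoulli variables, with mean $b$ in coordinate $j$ and mean $a$ elsewhere. Assumption 3.1 holds, and every $h\ne j$ has excess risk
$$\kappa a^{1/q}(1-b/a).\tag{8}$$
Below, $\sigma\in(0,1)$ is a small fixed number.

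*(a)* Let $\chi(x)=e^{-x}-1+x$ and $r(x)=x\chi'(x)-\chi(x)$, which is positive for $x>0$. Fix $x>0$ and set
$$a=\frac{(1-\sigma)\log M}{n\,r(x)}\to0,\qquad b=ae^{-x}.$$
Let $\mu_0$ have independent coordinates all of mean $a$, and put $L_j=\mathrm d\mu_j^{\otimes n}/\mathrm d\mu_0^{\otimes n}$. Under $\mu_j^{\otimes n}$, the variable $\log L_j$ has mean
$$n\Big[b\log\frac ba+(1-b)\log\frac{1-b}{1-a}\Big]=na\,(r(x)+o(1))=(1-\sigma+o(1))\log M,$$
and variance $O(na)=O(\log M)$. For any algorithm $\hat h$,
$$\mathbb P_j(\hat h=j)\le\mathbb P_j(L_j>M^{1-\sigma/2})+M^{1-\sigma/2}\,\mathbb P_0(\hat h=j).$$
The first term does not depend on $j$ and tends to zero by Chebyshev's inequality. The average of the second over $j$ is $M^{-\sigma/2}$. So for some $j$ the algorithm errs with probability $1-o(1)$. By (8), its excess risk is then
$$\frac{\chi'(x)}{r(x)^{1/q}}\;\kappa\Big(\frac{(1-\sigma)\log M}n\Big)^{1/q}.$$

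If $\epsilon<1$, the ratio $\chi(x)/x^p$ vanishes at $0$ and at infinity. Choose $x$ to be a maximizer. Then $x\chi'(x)=p\chi(x)$ and $r(x)=\epsilon\chi(x)$, so the prefactor is $p\,\epsilon^{-1/q}a_\epsilon^{1/p}=K_\epsilon$. If $\epsilon=1$, the prefactor tends to $\sqrt2=K_1$ as $x\downarrow0$. Choosing $x$ accordingly and then $\sigma$ small proves (a).

*(b)* Take $M=2$, fix $w\in(0,1)$, and set
$$a=\frac{(1-\sigma)\log(1/\delta)}{nw^2}\to0,\qquad b=(1-w)^2a.$$
The affinity of the two laws is
$$\rho=\sum_z\sqrt{\mu_1(z)\mu_2(z)}=\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)^2=1-w^2a+O(a^2).$$
Under $\nu=\sqrt{\mu_1\mu_2}/\rho$, the two coordinates are i.i.d. Bernoulli with mean $O(a)$. The log-likelihood ratio of the sample is
$$\Lambda=\log\frac{b(1-a)}{a(1-b)}\cdot\sum_i(Z_{i1}-Z_{i2}).$$
Under $\nu^{\otimes n}$ it has mean zero and variance $O(na)$. The larger of the two error probabilities of any algorithm is at least
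$$\frac12\sum\min(\mu_1^{\otimes n},\mu_2^{\otimes n})=\frac12\rho^n\,\mathbb E_{\nu^{\otimes n}}e^{-|\Lambda|/2}\ge\frac12\rho^ne^{-O(\sqrt{na})}=\delta^{1-\sigma+o(1)},$$
where the inequality is Jensen's. This eventually exceeds $\delta$. By (8), an error costs
$$(2-w)\,w^{(1-\epsilon)/(1+\epsilon)}\;\kappa\Big(\frac{(1-\sigma)\log(1/\delta)}n\Big)^{1/q}.$$
The prefactor equals $C_\epsilon$ at $w=1-\epsilon$ if $\epsilon<1$, and tends to $2$ as $w\downarrow0$ if $\epsilon=1$. Taking $\sigma$ small proves (b).

*(c)* Take $M=2$, $b=0$ and $a=m/(2n)$. Under either law, Markov's inequality shows that with probability at least $1/2$ at most $m$ samples are non-zero. The adversary then replaces them by zeros. On the all-zero sample, the algorithm outputs some $h$ with probability at least $1/2$. Take $j\ne h$ and use (8). ∎

**Proof of Proposition 6.2.** Apply Proposition B.1 with $f=f_1$ and $\xi=0$. By Lemma A.1(i), $q(\epsilon A(f_1))^{1/p}=C_\epsilon$. The stated $\lambda$ is thus the minimizer in Lemma A.1(iii), and the minimum is $C_\epsilon\kappa s^{1/q}$. ∎
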